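\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\gl}{\mathcal{G}}
\newcommand{\f}{\bar f}

\title{On the Uniqueness of the Aging Solution of the Truncated
Sherrington--Kirkpatrick Model under the Cugliandolo--Kurchan Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cugliandolo and Kurchan solved the asymptotic equations for the aging of the
Sherrington--Kirkpatrick model in zero field near the critical temperature.
Assuming weak ergodicity breaking, a triangle relation and a non-decreasing
fluctuation-dissipation ratio $X$, they found a single solution. It is
ultrametric, and $X$ is Parisi's function.

We give a short proof of this result from the same equations and assumptions.
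It consists of one inequality, a maximum principle and an integration by
parts. It needs neither a classification of correlation scales nor any
smoothness of the triangle relation.

For monotone correlations and $X\ge0$, the same argument derives the triangle
relation instead of assuming it, provided the integrated response equation
holds uniformly at large times.
\end{abstract}

\section{Introduction}

The equilibrium states of the Sherrington--Kirkpatrick (SK) model are
described by Parisi's solution \cite{Pa}. An infinite system quenched below
the critical temperature poses a different problem: it ages, and its
correlation and response depend on two times separately. The standard
analysis of this regime is due to Cugliandolo and Kurchan \cite{CK}. It
builds on the dynamical formalism of Ref.~\cite{SZ}, on Bouchaud's weak
ergodicity breaking \cite{Bo}, and on their solution of the spherical
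$p$-spin model \cite{CK93}.

In Ref.~\cite{CK} the asymptotic equations of the truncated model, which
describes the vicinity of the transition, are expressed in terms of two
unknown functions. One is the fluctuation-dissipation ratio $X$. The other is
the triangle relation $f$ between the correlations at three times. The main
result is that, for non-decreasing $X$, the only aging solution is
$X(c)=2c$ and $f=\min$.

The derivation has several stages. The fixed points of $f$ divide the
correlations into scales, and $f$ is shown to be ultrametric between scales.
Inside a discrete scale $f$ is assumed smooth and is linearized by the theory
of formal group laws. Repeated differentiation of the equations shows that
$X$ is constant on such a scale. Two incompatible values of the constant then
exclude the scale. Finally the ultrametric equations are solved.

We know of no shorter derivation of uniqueness. Franz and M\'ezard \cite{FM}
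and Cugliandolo and Le Doussal \cite{CL} treat related models with a
hierarchical ansatz, and separated time scales are also an input of the
recent work \cite{Ka}. Berthier, Barrat and Kurchan \cite{BBK} and the review
\cite{CK08} rely on the analysis of scales of Ref.~\cite{CK}.

Here we find $X$ first, while $f$ is still unknown. Since correlations
decrease with time, the response equation implies an inequality that contains
$X$ alone. The correlation equation is needed only at equal times, where it
too contains $X$ alone. These conditions determine $X$ and force equality in
the inequality, and equality means ultrametricity. No scales are introduced,
and neither $X$ nor $f$ is differentiated.

As in Ref.~\cite{CK}, the asymptotic equations and the aging scenario are
hypotheses. We do not derive them from the microscopic dynamics, for which
weak ergodicity breaking has been questioned on numerical grounds \cite{Be}.

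The paper is organized as follows. Section 2 recalls the equations and the
assumptions. In Section 3 we state the theorem and determine $X$, and in
Section 4 we obtain ultrametricity. Section 5 is a supplement in which the
triangle relation is not assumed. Section 6 concludes. The main text treats a
non-negative response, $X\ge0$. Since Ref.~\cite{CK} does not list this
physical condition among its assumptions, Appendix A shows that it follows
from them.

\section{Asymptotic Equations}

Consider the Langevin dynamics of the SK model in zero field, started from a
random configuration at temperature $T_c-\tau$ with $\tau>0$ small. The
thermodynamic limit is taken first. Let $C(t,t')$ and $G(t,t')$, $t\ge t'$,
be the correlation and the response. We number the assumptions as in
Ref.~\cite{CK}.

\medskip
{\it i.} The correlation decreases as the two times move apart, and
$C(t,t')\to0$ as $t\to\infty$ at fixed $t'$.

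\medskip
{\it ii.} At fixed $t'$, $\int_0^{t'}G(t,s)\,ds\to0$ as $t\to\infty$.

\medskip
{\it iii.} A fast stationary relaxation, obeying the fluctuation-dissipation
theorem (FDT), takes $C$ from $1$ to a value $q\in(0,1)$. The remaining slow
parts of $C$ and $G$ are denoted by $\cl$ and $\gl$, with $\cl(t,t)=q$.

\medskip
The equations of the truncated model for the slow parts at large times are
\cite{DFI,CK}
\begin{align}
2(\tau-q)\,\cl(t,t')+y\,\cl^3(t,t')
+\int_{t'}^t\gl(t,s)\,\cl(s,t')\,ds\qquad&\nonumber\\
+\int_0^{t'}\big[\cl(t,s)\,\gl(t',s)+\gl(t,s)\,\cl(t',s)\big]\,ds&=0,
\label{ct}\\
\big[2(\tau-q)+3y\,\cl^2(t,t')\big]\,\gl(t,t')
+\int_{t'}^t\gl(t,s)\,\gl(s,t')\,ds&=0.
\label{gt}
\end{align}
Here $y=2/3$, but any $y>0$ will do. In the aging phase $\gl(t,t)\ne0$, so
eq.~(\ref{gt}) at $t=t'$ fixes $q$ through
\begin{equation}
2(\tau-q)+3yq^2=0.\label{q}
\end{equation}
The remaining assumptions introduce the two unknown functions.

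\medskip
{\it iv.} $\gl(t,t')=X(\cl(t,t'))\,\partial_{t'}\cl(t,t')$ for a real
function $X$ on $[0,q]$.

\medskip
{\it v.} For large times $t\ge s\ge t'$ one has $C(t,t')=f(C(t,s),C(s,t'))$.
The function $f:[0,1]^2\to[0,1]$ is continuous, non-decreasing in each
argument and associative, and
\begin{equation}
f(u,1)=f(1,u)=u\quad(u\le1),\qquad f(u,q)=f(q,u)=u\quad(u\le q).
\label{neutral}
\end{equation}
Associativity expresses consistency among four times, and
eq.~(\ref{neutral}) describes coinciding times in $C$ and in
$\cl$.\footnote{The second condition says no more than $f(q,q)=q$. Indeed, by
continuity every $u\le q$ is then of the form $f(q,w)$, so
$f(q,u)=f(f(q,q),w)=u$, and similarly on the other side.}
In particular $f(u,w)\le\min(u,w)$.

\medskip
{\it vi.} $X$ is non-decreasing.

\section{Dynamical Equations}

For $0\le c\le u\le q$, let the inverse $\f(u,c)$ be the least $w$ with
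$f(u,w)=c$. It exists by continuity, and
\begin{equation}
c\le\f(u,c)\le q,\qquad \f(u,0)=0,\qquad \f(q,c)=c.\label{inv}
\end{equation}
Put
\[
M(c)=\int_c^qX(u)\,du,\qquad
M_0(c)=\int_c^q3yu\,du=\frac{3y}{2}(q^2-c^2).
\]
To eliminate the times, one integrates eq.~(\ref{gt}) over its second time
from $t'$ to $t$, and integrates the term $\cl(t,s)\gl(t',s)$ of
eq.~(\ref{ct}) by parts. With $c=\cl(t,t')$, with $\cl(t,s)$ as integration
variable and with $\cl(t,0)\to0$, the equations become
\begin{gather}
\int_0^c\big[X(v)\f(c,v)+M(\f(c,v))\big]\,dv+\int_c^qX(u)\f(u,c)\,du
=2\int_0^cM_0(v)\,dv,\label{ceq}\\
\int_c^qX(u)\,M(\f(u,c))\,du=2\int_c^qX(u)\,M_0(u)\,du.\label{geq}
\end{gather}
These are eqs.~(6.6) and (6.7) of Ref.~\cite{CK}, where $M$ is written $-F$.
The main result of that paper is the following.

\begin{theorem}
Let $y>0$ and $0<q<1$. Let $X$ be non-decreasing on $[0,q]$, and let $f$ have
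the properties listed in v. Then eqs.~(\ref{ceq}) and (\ref{geq}) hold for
all $c\in[0,q]$ if and only if
\[
X(c)=3yc\quad\text{for }0<c<q,\qquad
f(u,w)=\min(u,w)\quad\text{for }\min(u,w)\le q.
\]
\end{theorem}

In the rest of this section and in the next we take $X\ge0$ on $(0,q)$, so
that $M$ is non-increasing. Appendix A excludes the other case.

\subsection{Three conditions on $X$}

We measure the departure from the claimed solution by
\[
D=M-M_0,\qquad \Phi(c)=\int_0^cD(v)\,dv,\qquad R(c)=\int_c^qX(u)D(u)\,du.
\]
The function $D$ is Lipschitz, $D(q)=0$, and $D'(v)=3yv-X(v)$ almost
everywhere.

Subtracting eq.~(\ref{geq}) from the identity $M(c)^2=2\int_c^qXM\,du$ gives
\begin{equation}
2R(c)=\int_c^qX(u)\,\big[M(c)-M(\f(u,c))\big]\,du.\label{key}
\end{equation}
By eq.~(\ref{inv}) the integrand is non-negative, and it vanishes when $c=0$.
Next, at $c=q$ the left side of eq.~(\ref{ceq}) is
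$\int_0^q(vX+M)\,dv=2\int_0^qM\,dv$. We therefore have
\begin{equation}
R\ge0\ \text{ on }[0,q],\qquad R(0)=0,\qquad \Phi(q)=0.\label{three}
\end{equation}
The function $f$ no longer appears.

\subsection{Determination of $X$}

\begin{lemma}
If $X$ is bounded, non-negative and non-decreasing on $(0,q)$ and satisfies
(\ref{three}), then $X(c)=3yc$ on $(0,q)$.
\end{lemma}

\begin{proof}
We first show that $\Phi\le0$. Otherwise let $c$ be the first point where
$\Phi$ attains its positive maximum. Then $0<c<q$ and $D(c)=0$. Write
$X(v)=\nu([0,v])$ almost everywhere, with $\nu$ a non-negative measure. By
Fubini's theorem,
\[
0\ge R(0)-R(c)=\int_0^cXD\,dv=\int_{[0,c)}\big[\Phi(c)-\Phi(v)\big]\,\nu(dv).
\]
The bracket is strictly positive, so $\nu([0,c))=0$ and $X=0$ on $(0,c)$.
Then $D$ increases on $(0,c)$ to $D(c)=0$. This gives $\Phi(c)<0$, a
contradiction.

Now insert $X=3yv-D'$ in $R(0)=0$ and integrate by parts, using
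$D(q)=\Phi(q)=0$:
\begin{equation}
0=\int_0^q(3yv-D')\,D\,dv=\frac12D(0)^2+3y\int_0^q\big(-\Phi(v)\big)\,dv.
\label{sum}
\end{equation}
Both terms are non-negative, so $\Phi\equiv0$ and $D\equiv0$. Hence
$X(c)=3yc$ almost everywhere, and by monotonicity everywhere in $(0,q)$.
\end{proof}

\section{Ultrametric Solution}

Since $D\equiv0$, the left side of eq.~(\ref{key}) vanishes. Moreover $X>0$
on $(0,q)$ and $M$ is strictly decreasing. Hence, for every $c$,
\begin{equation}
\f(u,c)=c\quad\text{for almost every }u\in(c,q).\label{ae}
\end{equation}
Suppose that $f(u,w)<c<\min(u,w)$ for some $u,w\le q$ and some $c$. For all
$u'\in[c,u]$ we would have $f(u',w)<c$, hence $\f(u',c)>w>c$, contradicting
(\ref{ae}). So $f=\min$ on $[0,q]^2$. If $u\le q\le w$, then
$u=f(u,q)\le f(u,w)\le u$, and likewise $f(w,u)=u$.

Conversely, let $X(c)=3yc$ and $f=\min$ on $[0,q]^2$, so that $M=M_0$ and
$\f(u,c)=c$. Both sides of eq.~(\ref{geq}) equal $M_0(c)^2$, and both sides
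of eq.~(\ref{ceq}) equal $3yq^2c-yc^3$. This proves Theorem 1. \qed

\medskip
The physical conclusions of Ref.~\cite{CK} follow directly. The dynamical
overlap distribution $P_d$ is defined by its moments of order $r\ge1$,
\[
\int_0^1v^rP_d(v)\,dv
=1-\lim_{t\to\infty}r\int_0^tC^{r-1}(t,s)\,G(t,s)\,ds
=q^r-\int_0^qX(v)\,d(v^r).
\]
With $X(v)=3yv$ this gives
\begin{equation}
P_d(v)=3y\,\mathbf 1_{(0,q)}(v)+(1-3yq)\,\delta(v-q).
\end{equation}
The static solution of the truncated model is $q(x)=\min(x/(3y),q)$,
$0\le x\le1$, with $q$ again given by eq.~(\ref{q}) \cite{Pa}. Its
distribution is exactly $P_d$, and $q=\tau+O(\tau^2)$ vanishes at the static
transition. Since $X\not\equiv1$, the FDT fails at arbitrarily late times,
and local equilibrium is never reached.

\section{Ultrametricity without Triangle Relations}

The Lemma does not mention $f$, so it can be applied directly to the
equations with times. We only have to say in what sense they hold. Given
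{\it iv} and eq.~(\ref{q}), the left side of eq.~(\ref{gt}), integrated over
its second time from $t'$ to $t$, is
\[
\epsilon(t,t')=\int_{t'}^t\gl(t,s)\,\big[M(\cl(s,t'))-2M_0(\cl(t,s))\big]\,ds.
\]
We require
\begin{equation}
\lim_{t'\to\infty}\,\sup_{t\ge t'}|\epsilon(t,t')|=0,\qquad
\lim_{t\to\infty}\int_0^t\gl(t,s)\,\cl(t,s)\,ds=yq^3.\label{asym}
\end{equation}
The second condition is the limit of eq.~(\ref{ct}) at equal times.

\begin{theorem}
Let $\cl(t,t')$, $t\ge t'\ge0$, be continuous, non-increasing in $t$, and
non-decreasing and absolutely continuous in $t'$. Suppose that $\cl(t,t)=q$
and that $\cl(t,t')\to0$ as $t\to\infty$ at fixed $t'$. Let $\gl$ be given by
iv with $X$ non-negative and non-decreasing, and assume (\ref{asym}). Then
$X(c)=3yc$ on $(0,q)$, and for all $t'\le t''\le t$
\[
0\le\min\{\cl(t,t''),\cl(t'',t')\}^2-\cl(t,t')^2
\le\frac{2}{3y}\,|\epsilon(t,t')|^{1/2}.
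\]
In particular $\cl$ is ultrametric in the limit $t'\to\infty$, uniformly in
the two later times.
\end{theorem}

\begin{proof}
With $c=\cl(t,t')$, the subtraction that gave eq.~(\ref{key}) now gives
\begin{equation}
2R(c)-\epsilon(t,t')
=\int_{t'}^t\gl(t,s)\,\big[M(c)-M(\cl(s,t'))\big]\,ds,\label{keyt}
\end{equation}
again with a non-negative integrand. For each $t'$, every $c\in(0,q]$ is
attained at some $t$. Letting $t'\to\infty$ at fixed $c$ yields $R(c)\ge0$.

Splitting the integral at any $t_0\in(t',t)$ bounds it by
\[
M(0)\,X(q)\,\cl(t,t_0)+M(0)\,\big[M(0)-M(\cl(t_0,t'))\big].
\]
This tends to zero if $t\to\infty$ and then $t_0\to\infty$. Thus
$2R(0)=\lim_{t\to\infty}\epsilon(t,t')$ for every $t'$, and $R(0)=0$ by
(\ref{asym}). The second condition in (\ref{asym}) reads
$\int_0^qvX\,dv=yq^3$, which is $\Phi(q)=0$. The Lemma now gives $X(c)=3yc$,
so $M=M_0$ and $R\equiv0$.

Finally, keep only $s\in[t',t'']$ in eq.~(\ref{keyt}). There
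$\cl(s,t')\ge\cl(t'',t')$, so
\[
|\epsilon(t,t')|\ge
\big[M_0(c)-M_0(\cl(t,t''))\big]\,\big[M_0(c)-M_0(\cl(t'',t'))\big].
\]
Both correlations on the right are at least $c$, and
$M_0(c)-M_0(u)=\frac{3y}{2}(u^2-c^2)$. The bound follows.
\end{proof}

The hypotheses of Theorem 2 can be met. Take $X(c)=3yc$ and
\[
\cl(t,t')=q\left[1-\frac{\ln(1+t-t')}{\ln(2+t)}\right],
\]
a variant of the scaling of Bertin and Bouchaud \cite{BB}. For each
$s\in[t',t]$, one of $\cl(t,s)$ and $\cl(s,t')$ is within
$\eta=q\ln2/\ln(2+t)$ of $\cl(t,t')$. Then eq.~(\ref{keyt}) gives
$\epsilon=O(\eta)$, and the second condition in (\ref{asym}) is immediate.

\section{Conclusions}

Under the assumptions of Ref.~\cite{CK}, the uniqueness of the aging solution
comes down to two identities. Eq.~(\ref{key}) shows that $R$, a functional of
$X$ alone, measures the failure of ultrametricity. Eq.~(\ref{sum}) shows that
it vanishes. The argument also excludes discrete scales on which $f$ is not
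smooth. This case is of some interest, because non-analytic scaling functions
do occur in related models \cite{CL}.

The equations, the functions $X$, $f$ and $M$, and the solution itself are
taken from Ref.~\cite{CK}. The equality $R=0$ at fixed points of $f$ appears
there as eqs.~(6.1.6) and (6.1.7). Evaluating the aging equations at equal
times is standard (see e.g.\ Ref.~\cite{CL}). The first step of the Lemma is
a form of the second mean value theorem, and the sign of a primitive similar
to $\Phi$ characterizes the static order parameter of spherical models
\cite{Ta}. What we have added is the use of $R\ge0$ at every correlation, and
the observation that the three conditions (\ref{three}) determine $X$.

\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We show that, under the hypotheses of Theorem 1, eq.~(\ref{geq}) implies
$X\ge0$ on $(0,q)$. Suppose instead that $X<0$ on $(0,a)$ and $X\ge0$ on
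$(a,q)$, with $0<a\le q$. Eq.~(\ref{key}) holds for either sign of $X$. It
still gives $R(0)=0$, and $R\ge0$ on $[a,q]$. We write eq.~(\ref{geq}) as an
integral over a subset of $[0,q]^2$,
\begin{equation}
\iint_{f(u,w)\ge c}X(u)X(w)\,du\,dw=2\int_c^qXM_0\,du.\label{dbl}
\end{equation}
For $c\le a$, let $b_c$ be the least $w\in[a,q]$ with
$\max\{f(a,w),f(w,a)\}\ge c$, and put $b=b_a$. By continuity of $f$, $b_c$
increases to $b$ as $c\uparrow a$.

Let $c<a$ and $m=-\int_c^aX\,du>0$. Subtracting eq.~(\ref{dbl}) at $a$ from
the same equation at $c$ gives
\[
-2m\,M(b_c)\le\iint_{c\le f<a}X(u)X(w)\,du\,dw=2\int_c^aXM_0\,du
\le-2m\,M_0(a).
\]
The first inequality holds because the integrand can be negative only when
one variable lies in $[c,a]$ and the other in $[b_c,q]$. Letting
$c\uparrow a$ we obtain
\begin{equation}
M_0(a)\le M(b).\label{ab}
\end{equation}

If $f(a,b)=a$, associativity gives $f(a,f(b,b))=a$, and so $f(b,b)=b$ by the
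minimality of $b$. The case $f(b,a)=a$ is symmetric. Hence $\f(u,b)=b$ for
all $u\in[b,q]$, and $R(b)=0$ by eq.~(\ref{key}).

It follows that $D(b)\le0$. Otherwise let $p\le q$ be the first zero of $D$
after $b$. Then $\int_b^pXD\,du=-R(p)\le0$ forces $X=0$ on $(b,p)$. So $D$
increases there from a positive value to zero, which is absurd.

With (\ref{ab}) we now have $M_0(a)\le M_0(b)$, so $b=a$. Thus $R(a)=0$ and
$D(a)\le0$. On $(0,a)$ we have $D'=3yv-X>0$, hence $D<0$ and $XD>0$. This
gives $R(0)>R(a)=0$, a contradiction. \qed

\end{document}
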